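# Held versus Redrawn Sub-Goals in Goal-Conditioned Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned hierarchy can be executed in two ways. Its sub-goal can be *held* for a whole sub-episode, or *redrawn* from the same high-level distribution at every step. We determine how many held sub-goals are needed, in the worst case, to match $G$ redrawn ones. Let $H_l$ and $H_h$ be the low-level and high-level horizons. For fixed $G$ and fixed accuracy, the answer is $\Theta\big((H_l\min\{H_l,1+\ln H_h\})^{(G-1)/2}\big)$. Our bounds also cover growing $G$, where they match up to a constant factor per sub-goal. For sufficiently long tasks, the answer is exactly $\binom{H_l+G-1}{G-1}$. If the low-level policy must be stationary, it becomes $\Theta\big((H_l\sqrt{H_h}/\epsilon)^{(G-1)/2}\big)$ at small accuracy $\epsilon$. As a by-product, we determine the size of approximate sufficient statistics for multinomial samples jointly in the sample size, the alphabet size and the error.

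## 1 Motivation

In goal-conditioned Hierarchical Reinforcement Learning (HRL), a high-level policy directs a low-level policy through a set of sub-goals [10, 13]. The size of this set is a basic measure of the cost of a hierarchy. In the sample complexity bound of Robert, Pike-Burke and Faisal [13], it is the one structural quantity charged to both levels.

That work describes the execution of a hierarchy in two ways. In its interaction protocol and its algorithm, a sub-goal is chosen and then held until the sub-episode ends. In its Definition 2.1, a pair of policies acts in the original Markov Decision Process (MDP) through

$$\pi(a\mid s_l,s_h)=\sum_{g}\pi_h(g\mid s_h)\,\pi_l(a\mid g,s_l),\tag{1}$$

which amounts to redrawing the sub-goal at every step. The two descriptions coincide when $\pi_h$ is deterministic. Redrawing also gives the high level no new information, since it never sees $s_l$. One might therefore expect the distinction to be harmless. We ask: how many held sub-goals does it take to do as well as $G$ redrawn ones?

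Our contributions are the following:

- We give matching upper and lower bounds on this *exchange rate* (see Sec. 3). The lower bound holds on a single task, even if the held sub-goals are designed for that task.
- We determine the exchange rate for stationary low-level policies, such as those of the algorithm in [13] (see Sec. 3). The dependence on the high-level horizon changes from logarithmic to polynomial.
- We construct held sub-goals that attain the first bound (see Sec. 4). Each is an urn of the original sub-goals.

## 2 Background

Earlier comparisons of committed and step-wise execution concern interruption. If the high level observes the state, letting it reconsider a running option can only help [15], and Liu and Jing [7] extend this principle to deeper hierarchies. The gain there comes from feedback. In Eq. (1) there is no feedback within a sub-episode. A second line of work builds libraries of local policies that are near-optimal for all values of a region's exits [5, 11, 16]. Its bounds depend on the number of exits, whereas ours do not depend on the state space.

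The closest mathematical result is due to Hayashi and Tan [6], building on Rissanen [12]. They show that the law of $n$ i.i.d. samples from a regular $d$-parameter family can be approximately reproduced from $n^{d/2+o(1)}$ messages, and from no fewer, for fixed $d$ and fixed error. This explains the power of $H_l$ in our bounds. It does not give the dependence on the error or on $d$. Nor does it give a lower bound for control, where a held hierarchy need not imitate the redrawn one. Appendix B compares the results in detail.

### 2.1 Episodic Finite-Horizon Hierarchical MDP

We use the following version of the decomposition in [13]. Write $n=H_l$ and $T=H_h$. A *task* has finite high-level and low-level state spaces $\mathcal S_h$ and $\mathcal S_l$, and a finite action space $\mathcal A$. An episode starts at $s_1\sim p_{0,h}$ and consists of $T$ sub-episodes of $n$ steps.

During sub-episode $j$, the high-level state $s_j$ is fixed. The low-level state starts at $x_0\sim p_{0,l}$ and evolves by $x_{t+1}\sim P_l(\cdot\mid x_t,a_t)$. The next high-level state is then drawn from a kernel $P_e(\cdot\mid s_j,x_n)$. Early arrival at an exit can be modelled by an absorbing low-level state. Restarting from $p_{0,l}$ ensures that the high-level process is an MDP.

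The return is a sum of rewards depending on $(s_j,x_t,a_t)$, plus a terminal reward depending on $s_{T+1}$. We scale it to lie in $[0,1]$ on every feasible trajectory, and call its expectation the *value*. In all our lower bounds, the return is the indicator of ending in a goal state.

### 2.2 Held and Redrawn Sub-Goals

**Definition 2.1.** A hierarchy consists of a finite sub-goal set $\mathcal A_h$, a high-level policy $\pi_h(g\mid s,j)$ and a low-level policy $\pi_l(a\mid g,x,t)$. At step $t$ of sub-episode $j$, it plays $a_t\sim\pi_l(\cdot\mid g_t,x_t,t)$.

- It is *held* if $g_0=\dots=g_{n-1}$ is a single draw from $\pi_h(\cdot\mid s_j,j)$.
- It is *redrawn* if $g_0,\dots,g_{n-1}$ are independent draws from $\pi_h(\cdot\mid s_j,j)$.

The low-level policy is *stationary* if it does not depend on $t$.

For a fixed $\pi_l$, choosing held sub-goals is a finite-horizon MDP, so a deterministic $\pi_h$ is optimal. Hence $G$ redrawn sub-goals can always match $G$ held ones. We study the other direction.

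**Definition 2.2.** The *exchange rate* $M(G,n,T,\epsilon)$ is the least $m$ with the following property. For every task with horizons $(n,T)$ and every redrawn hierarchy with $G$ sub-goals and value $V$, some held hierarchy with at most $m$ sub-goals has value at least $V-\epsilon$. We define $M_{\rm st}(G,n,T,\epsilon)$ in the same way, with both low-level policies required to be stationary.

Throughout, $d=G-1\ge1$ and the redrawn sub-goals are labelled $0,\dots,d$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Total variation distance is written $\mathrm{TV}$.

### 2.3 Running Example

The *counting room* has cells $x\in\mathbb N^d$ with $\|x\|_1\le n$, and starts at the origin. Action $0$ waits, and action $b\in\{1,\dots,d\}$ increases coordinate $b$ by one. The *obedient* low-level policy plays $a=g$. If its sub-goal is redrawn from $\theta$, the final cell has the multinomial law, which we denote by $P_\theta$.

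For $d=1$, the room is a corridor, and the agent stops within about $\sqrt n$ cells of $n\theta_1$. By varying $\theta$, two redrawn sub-goals can reliably select any of about $\sqrt n$ stretches of the corridor. Two held sub-goals can reliably select only two.

## 3 Bounds on the Exchange Rate

Define

$$k(L)=\min\big\{n,\sqrt{n(d+L)}\big\}.$$

**Theorem 3.1.** *For all $d,n,T\ge1$ and $0<\epsilon\le3/4$,*

$$\left[c\Big(1+\frac{k(\ln T)}{d}\Big)\right]^d\le M(G,n,T,\epsilon)\le\left[C\Big(1+\frac{k(\ln (T/\epsilon))}{d}\Big)\right]^d.\tag{2}$$

*There is a single task on which a redrawn hierarchy with $G$ sub-goals has value at least $0.9$, while every held hierarchy with fewer sub-goals than the left-hand side has value at most $0.1$. Moreover, once $T$ exceeds a threshold depending only on $n$ and $d$,*

$$M(G,n,T,\epsilon)=\binom{n+d}{d}.\tag{3}$$

The two sides of Eq. (2) differ only in the absolute constant whenever $\ln(1/\epsilon)=O(d+\ln T)$. This covers constant accuracy and accuracy polynomially small in $T$. Appendices A.1 and A.2 contain the full proof.

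**Sketch of the proof:**

(i) We find a small set of urns whose mixtures reproduce every i.i.d. sequence of $n$ sub-goals to within $\epsilon/T$. This gives the upper bound.

(ii) We find many disjoint regions in the counting room. Each carries many multinomial laws that are linearly independent in a quantitative sense.

(iii) The hard task selects a region and tests the agent statistically against each of these laws. A held hierarchy with too few sub-goals produces a matrix of test averages whose rank is too low to pass.

Drawing from an urn requires the low level to keep track of time. Without this ability, the exchange rate is different.

**Theorem 3.2.** *For each $d\ge1$ there are $c_d,C_d,\epsilon_d>0$ such that, for all $n\ge2$, $T\ge1$ and $0<\epsilon\le\epsilon_d$,*

$$c_d\Big(\frac{n\sqrt T}{\epsilon}\Big)^{d/2}\le M_{\rm st}(G,n,T,\epsilon)\le C_d\Big(\frac{n\sqrt T}{\epsilon}\Big)^{d/2}.\tag{4}$$

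Appendix A.3 contains the full proof.

**Sketch of the proof:**

(i) Rounding $\theta$ without bias to a grid of mesh $\delta$ costs $O(n\delta^2)$ in Hellinger distance per sub-episode. These errors add in squares over the episode.

(ii) Among stationary ways of crossing a corridor in a given mean time, a constant speed is the most punctual. A task that rewards punctuality therefore forces the held sub-goals to cover all speeds at this mesh.

### 3.1 Interpretation of the Bounds

**Temporal abstraction:** Longer sub-episodes make redrawn sub-goals more expressive. At constant accuracy and for $T\ge2$, four redrawn sub-goals can be worth order $(n\ln T)^{3/2}$ held ones, up to the cap $\binom{n+3}{3}$.

**Time-dependent low-level policies:** With access to the step counter, $\binom{n+d}{d}$ held sub-goals suffice for every horizon and accuracy. For stationary policies, Eq. (4) shows that no such cap exists, even when $n=G=2$.

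**Sample complexity:** The high-level term of the lower bound in [13] is linear in $G$. Learning a high-level policy for Eq. (1) can be much harder, even when the low level is known and $T=1$.

For $n\ge16d$, Lemma A.1 with $q=1$ gives $U\ge(cn/d)^{d/2}$ disjoint regions of the counting room. The obedient redrawn hierarchy can reach any one of them with probability above $0.99$. Hide the goal in a uniformly random region. If a learner were told that every episode failed, then $K$ episodes and one run of its output would end in at most $K+1$ regions. When the goal lies elsewhere, its real run is identical and its output fails. Expected value $1/2$ therefore requires $K\ge U/2-1$.

## 4 Urn Sub-Goals

An *urn* is a multiset of the original sub-goals. To execute an urn as a held sub-goal, the low level draws one ball per step without replacement and follows the sub-goal written on it.

An i.i.d. sequence is exactly a mixture of draws from the $\binom{n+d}{d}$ urns with $n$ balls (see [3]). To use fewer urns, we fill them with $2n$ balls and restrict their compositions to a sparse lattice. The $n$ balls that are never drawn absorb the restriction, so the $n$ that are drawn remain almost independent.

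**Proposition 4.1.** *Let $0<\eta\le1$ and suppose that $\Lambda:=d+\ln(8/\eta)\le n$. There is a set of at most $(C\sqrt{n\Lambda}/d)^d$ urns of $2n$ balls with the following property. For every distribution $\theta$ on $\{0,\dots,d\}$, there is a distribution $\mu_\theta$ on these urns such that $n$ draws without replacement from a $\mu_\theta$-random urn are within total variation $\eta$ of $\theta^{\otimes n}$.*

Appendix A.1 proves this and defines the sets $\mathcal B_w$ and $\mathcal C_w$ used below. They do not depend on the task.

> **Algorithm 1: One sub-episode with an urn sub-goal**
>
> 1. Set $\theta=\pi_h(\cdot\mid s_j,j)$ and round its entries up to dyadic weights $w$.
> 2. Draw $2n$ independent sub-goals from $\theta$. Repeat until their composition $z$ lies in the typical set $\mathcal B_w$ and in the lattice coset $\mathcal C_w$.
> 3. Send $z$ to the low level as the held sub-goal.
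> 4. For $t=0,\dots,n-1$, remove a random ball $g_t$ from the urn and play $a_t\sim\pi_l(\cdot\mid g_t,x_t,t)$.

Line 4 remembers which balls were removed. Appendix A.1 replaces it with an equivalent policy that depends only on $(z,x_t,t)$.

## 5 Conclusion

Holding a sub-goal and redrawing it define policy classes of very different power. We have quantified the difference for both time-dependent and stationary low-level policies. A statement about the size of a sub-goal space should therefore specify how the sub-goals are executed.

Three questions remain open: (i) the tasks that force the factor $\ln T$ have very large high-level state spaces, and we do not know the exchange rate under a bound on $|\mathcal S_h|$; (ii) Eq. (2) leaves a gap when $\ln(1/\epsilon)$ is much larger than $d+\ln T$; (iii) we have not determined how the constants in Eq. (4) depend on $d$.

## A Appendix

### A.1 Proof of the Upper Bound in Theorem 3.1

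We first prove Proposition 4.1. Part (i) adapts the greedy lattice construction of Rogers [14]. Part (ii) is a multinomial analogue of lattice smoothing [9].

*Proof of Proposition 4.1.* Set $r^2=\Lambda/n\le1$ and $\tau=r^2/G$. Given $\theta$, let $w_i$ be the least element of $\{\tau,2\tau,4\tau,\dots\}$ that is at least $\theta_i$. Then

$$\theta_i\le w_i\le2\theta_i+\tau,\qquad 1\le W:=\sum_{i=0}^d w_i\le3.$$

All sets constructed below depend on $\theta$ only through $w$.

**Part (i): the lattice.** For $\xi\in\mathbb R^d$, put $\xi_0=0$ and

$$\|\xi\|_w^2=\min_{t\in\mathbb R}\sum_{i=0}^d w_i(\xi_i-t)^2 .$$

This quadratic form has matrix $(w_i\mathbb 1\{i=j\}-w_iw_j/W)_{i,j=1}^d$, whose determinant is $W^{-1}\prod_{i=0}^d w_i$. For $\xi\in\mathbb R^d/\mathbb Z^d$, let $\rho(\xi)$ be the least norm of a representative.

Consider the subgroups of $\mathbb R^d/\mathbb Z^d$ whose non-zero elements all have $\rho\ge r$. By compactness their sizes are bounded. Let $\Gamma$ be a largest one, and let $\tilde\Gamma\subset\mathbb R^d$ be its preimage, a lattice of covolume $1/|\Gamma|$.

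Every $y\in\frac12\tilde\Gamma$ is within $r$ of $\tilde\Gamma$, since otherwise $\Gamma\cup(y+\Gamma)$ would be a larger admissible subgroup. The covering radius $r^*$ of $\tilde\Gamma$ therefore satisfies $r^*\le r^*/2+r$, so $r^*\le2r$. Writing $\omega_d\le(C/\sqrt d)^d$ for the volume of the Euclidean unit ball, we obtain

$$\frac1{|\Gamma|}\le\omega_d(2r)^d\Big(\frac{3}{\prod_{i=0}^d w_i}\Big)^{1/2}.\tag{5}$$

Let $\mathcal L=\{z\in\mathbb Z^d:\langle z,\xi\rangle\in\mathbb Z\text{ for all }\xi\in\Gamma\}$. It has index $|\Gamma|$, and $\Gamma$ is the character group of $\mathbb Z^d/\mathcal L$. We say that a composition $(z_0,\dots,z_d)$ lies in a coset of $\mathcal L$ if $(z_1,\dots,z_d)$ does.

**Part (ii): smoothing.** Let $\xi\in\Gamma\setminus\{0\}$ and $\phi(\xi)=\sum_{i=0}^d\theta_ie^{2\pi\mathrm i\xi_i}$. For a suitable $t$, we have $|\phi(\xi)|=\sum_i\theta_i\cos2\pi(\xi_i-t)$. Let $\delta_i\le1/2$ be the distance from $\xi_i-t$ to $\mathbb Z$. Using $\cos2\pi\delta_i\le1-8\delta_i^2$ and $\theta_i\ge(w_i-\tau)/2$,

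$$|\phi(\xi)|\le1-4\sum_iw_i\delta_i^2+G\tau\le1-4\rho(\xi)^2+r^2\le e^{-3\rho(\xi)^2}.$$

Shortest representatives of distinct elements of $\Gamma$ are at least $r$ apart. By comparing volumes, at most $(2j+3)^d\le e^{2j\Lambda}$ of them have norm below $(j+1)r$, for each $j\ge1$. Hence

$$\sum_{\xi\in\Gamma\setminus\{0\}}|\phi(\xi)|^n\le\sum_{j\ge1}e^{2j\Lambda-3j^2\Lambda}\le2e^{-\Lambda}=:\beta\le\tfrac13 .$$

By Fourier inversion, the composition $Z$ of $n$ independent draws from $\theta$ satisfies

$$\frac{1-\beta}{|\Gamma|}\le\Pr(Z\in\mathcal C)\le\frac{1+\beta}{|\Gamma|}\quad\text{for every coset }\mathcal C\text{ of }\mathcal L.\tag{6}$$

**Part (iii): accuracy.** Define

$$\mathcal B_w=\Big\{z\in\mathbb N^{G}:\ \sum_iz_i=2n,\ \ \sum_i z_i/w_i\le6nG\Big\}.$$

Choose a coset $\mathcal C_w$ that contains at most $|\mathcal B_w|/|\Gamma|$ elements of $\mathcal B_w$. Take $2n$ independent draws from $\theta$, with composition $z$, and let $Q$ be their law conditioned on $z\in\mathcal C_w$.

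Fix either half of the sequence and apply Eq. (6) to the other half. This shows that, under $Q$, each half has density between $\frac{1-\beta}{1+\beta}$ and $\frac{1+\beta}{1-\beta}\le2$ with respect to $\theta^{\otimes n}$. In particular, the first half is within total variation $2\beta$ of $\theta^{\otimes n}$.

Under $\theta^{\otimes n}$, the sum $\sum_t\tau/w_{g_t}$ has independent terms in $[0,1]$ and mean at most $n\tau G=\Lambda$. By Chernoff's bound, it exceeds $3\Lambda$ with probability at most $e^{(e-1)\Lambda-3\Lambda}\le e^{-\Lambda}$. Since $3\Lambda/\tau=3nG$, applying this to both halves gives $Q(z\notin\mathcal B_w)\le4e^{-\Lambda}$.

Now condition also on $z\in\mathcal B_w$, and let $\mu_\theta$ be the resulting law of $z$. The first half is then within $2\beta+4e^{-\Lambda}=8e^{-\Lambda}\le\eta$ of $\theta^{\otimes n}$. We have conditioned only on $z$, so given $z$ the first half is a sample without replacement from the urn $z$.

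**Part (iv): the number of urns.** Choose $i^*$ with $w_{i^*}\ge1/G$. An element of $\mathcal B_w$ is determined by its other $d$ coordinates. Since $d/\tau\le nG$, the unit cubes based at these points lie in the simplex $\{y\ge0:\sum_{i\ne i^*}y_i/w_i\le7nG\}$. Thus

$$|\mathcal B_w|\le G\,\frac{(7nG)^d}{d!}\prod_{i=0}^dw_i .$$

Together with Eq. (5) and $nr=\sqrt{n\Lambda}$, this gives

$$\frac{|\mathcal B_w|}{|\Gamma|}\le\big(C\sqrt{n\Lambda/d}\big)^d\prod_{i=0}^d\sqrt{w_i}.$$

Finally, we sum over all dyadic vectors $w$ with $W\le3$:

$$\sum_w\prod_i\sqrt{w_i}\le e^{3G}\Big(\sum_{j\ge0}\sqrt{2^j\tau}\,e^{-G2^j\tau}\Big)^G\le\Big(\frac C{\sqrt G}\Big)^G.$$

The total number of urns is therefore at most $(C\sqrt{n\Lambda}/d)^d$. $\square$

*Proof of the upper bound.* Take $\eta=\epsilon/T$ and $k=k(\ln(T/\epsilon))$. If $\Lambda\le n$, use the urns of Proposition 4.1, noting that $\sqrt{n\Lambda}\le2k$. Otherwise $n\le2k$, and we use all $\binom{n+d}{d}\le(e(1+n/d))^d$ urns of $n$ balls. With $\mu_\theta$ the multinomial law, these reproduce $\theta^{\otimes n}$ exactly. In both cases, the number of urns is bounded as in Eq. (2).

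Let the new high-level policy draw an urn from $\mu_\theta$, where $\theta=\pi_h(\cdot\mid s_j,j)$. Coupling the sub-goal sequences one sub-episode at a time, the two hierarchies have the same trajectory with probability at least $1-T\eta$. Their values thus differ by at most $\epsilon$.

We remove the low level's memory by the argument of Derman and Strauch [2]. Let $\tilde\pi_l(a\mid z,x,t)=\Pr(a_t=a\mid x_t=x)$, computed for the execution of urn $z$ from $x_0\sim p_{0,l}$, and defined arbitrarily on null events. By induction on $t$, this policy preserves the law of each pair $(x_t,a_t)$ and of $x_n$. It therefore preserves the expected rewards, the high-level transition probabilities and the value. $\square$

The urns of $n$ balls also show that $M\le\binom{n+d}{d}$ for all $T$ and $\epsilon$.

### A.2 Proof of the Lower Bound in Theorem 3.1

We work in the counting room and write $Pf$ for the expectation of $f$ under $P$.

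**Lemma A.1.** *Let $q\ge1$ be an integer and $\lambda=qd$, and assume $n\ge16\lambda$. Put $N=q^d$ and $\gamma=e^{-45\lambda}$. There are $U\ge(\sqrt{n/\lambda}/700)^d$ disjoint sets of cells $E_1,\dots,E_U$ with the following property. For each $u$, there are distributions $\theta^{u,1},\dots,\theta^{u,N}$ and functions $f_{u,1},\dots,f_{u,N}$ from cells to $[-1,1]$ such that*

$$P_{\theta^{u,i}}(E_u)\ge1-e^{-111\lambda},\qquad P_{\theta^{u,i}}f_{u,j}=\gamma\,\mathbb 1\{i=j\}.$$

*Proof.* We describe a distribution by its coordinates $1,\dots,d$.

**Part (i): the regions.** Let $D=32\sqrt{\lambda/n}$. Take a maximal $D$-separated set $\theta^1,\dots,\theta^U$ in the cube $[\frac1{4d},\frac1{2d}]^d$, for the $\ell_1$ distance. The balls of radius $D$ around these points cover the cube, and each has volume $(2D)^d/d!$. Hence $U\ge(8eD)^{-d}$, which implies the stated bound. The sets $E_u=\{x:\|x/n-\theta^u\|_1<D/2\}$ are disjoint.

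Fix $u$ and write $\theta=\theta^u$, so that $\theta_0\ge1/2$. Put $\kappa=\sqrt{\lambda/n}/d\le1/(4d)$. The $N$ distributions of this region are

$$\theta(y)=\theta+\kappa y,\qquad y\in\{0,1/q,\dots,(q-1)/q\}^d .$$

Each is within $\sqrt{\lambda/n}$ of $\theta$. Hoeffding's inequality and a union bound over the $2^d$ sign vectors give

$$P_{\theta(y)}\big(\|x/n-\theta(y)\|_1\ge15\sqrt{\lambda/n}\big)\le2^de^{-225\lambda/2}\le e^{-111\lambda}.$$

This proves the first property.

**Part (ii): independence in $L^2$.** Norms of functions are now taken under $\theta^{\otimes n}$. Let $L_y$ be the density of $\theta(y)^{\otimes n}$, and let $F=\sum_ya_yL_y$ for real coefficients $a_y$.

Fix $\alpha\in\{0,\dots,q-1\}^d$ and put $p=\sum_b\alpha_b\le n/2$. Consider the tuples $(I_1,\dots,I_d)$ of disjoint sets of time steps with $|I_b|=\alpha_b$. Their number is $n!/((n-p)!\prod_b\alpha_b!)\ge(n/2q)^p$. Let $h_\alpha$ be the average over these tuples of

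$$\kappa^{-p}\prod_{b=1}^d\prod_{t\in I_b}\big(\mathbb 1\{g_t=b\}-\theta_b\big).$$

Its expectation under $\theta(y)^{\otimes n}$ is the monomial $y^\alpha$.

Under $\theta^{\otimes n}$, products with different unions $\bigcup_bI_b$ are orthogonal. Products with the same union, without the factor $\kappa^{-p}$, have as Gram matrix a principal submatrix of $\Sigma^{\otimes p}$, where $\Sigma=\mathrm{diag}(\theta)-\theta\theta^\top\preceq I/(2d)$. Therefore

$$\|h_\alpha\|_2^2\le\kappa^{-2p}(2d)^{-p}(n/2q)^{-p}=1 .$$

The univariate Lagrange polynomial $\prod_{l\ne j}(qy-l)/(j-l)$, with $0\le j,l<q$, has coefficients of total absolute value at most

$$\frac{(2q)^{q-1}}{j!\,(q-1-j)!}\le\frac{(4q)^{q-1}}{(q-1)!}\le e^{3q}.$$

Multiply $d$ such polynomials and replace each monomial $y^\alpha$ by $h_\alpha$. For each grid point $y$, this yields a function of $L^2$ norm at most $e^{3\lambda}$ whose inner product with $L_{y'}$ is $\mathbb 1\{y=y'\}$. By Cauchy–Schwarz,

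$$\|a\|_\infty\le e^{3\lambda}\|F\|_2.\tag{7}$$

**Part (iii): bounded tests.** Write $\theta(y)_b=(1+z_b)\theta_b$ for $b=0,\dots,d$. Then $|z_b|\le1$, $\sum_b\theta_bz_b=0$ and $\sum_b\theta_bz_b^2\le4d^2\kappa^2+2d^2\kappa^2=6\lambda/n$. Consequently,

$$\|L_y\|_4^4=\Big(\sum_b\theta_b(1+z_b)^4\Big)^n\le(1+66\lambda/n)^n\le e^{66\lambda}.$$

Since $N\le e^\lambda$, we get $\|F\|_4\le e^{18\lambda}\|a\|_\infty$. Hölder's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ and Eq. (7) now give $\|F\|_1\ge\gamma\|a\|_\infty$.

The function $F$ depends only on the final cell, so $\|F\|_1$ is the $\ell_1$ norm of the signed measure $\sum_ya_yP_{\theta(y)}$. For each $y'$, the functional that sends this measure to $\gamma a_{y'}$ thus has norm at most one. By Hahn–Banach, it is represented by a function with values in $[-1,1]$. These are the required tests. $\square$

**Lemma A.2.** *Suppose that $U$ disjoint regions, each with $N$ distributions and $N$ tests valued in $[-1,1]$, satisfy $P_{\theta^{u,i}}(E_u)\ge1-\beta$ and $P_{\theta^{u,i}}f_{u,j}=\gamma\mathbb 1\{i=j\}$ for some $\gamma>0$. Put $\zeta=\gamma/(4N)$ and $R=\lceil2\zeta^{-2}\ln(200N^2)\rceil$. Assume $NR\le T$ and $NR\beta\le0.01$. Then there is a task on which a redrawn hierarchy with $G$ sub-goals has value at least $0.98$, while every held hierarchy with $m$ sub-goals has value at most $0.03+\lfloor m/N\rfloor/U$.*

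*Proof.* The initial high-level state is a uniformly random $u$, and later high-level states record $u$ and all final cells so far. The first $NR$ sub-episodes form $N$ blocks of length $R$. The task then moves to an absorbing goal state if both of the following hold, and otherwise to an absorbing failure state:

- All $NR$ final cells lie in $E_u$.
- For all $i$ and $j$, the average of $f_{u,j}$ over block $i$ is within $\zeta$ of $\gamma\mathbb 1\{i=j\}$.

The obedient redrawn hierarchy uses $\theta^{u,i}$ in block $i$. By Hoeffding's inequality, it fails with probability at most $NR\beta+2N^2e^{-R\zeta^2/2}\le0.02$.

Now take a held hierarchy, and let $Q_g$ be the law of the final cell under sub-goal $g$. Call $g$ *local* to $u$ if $Q_g(E_u)>1/2$. Each sub-goal is local to at most one region, so at most $\lfloor m/N\rfloor$ regions have $N$ or more local sub-goals. Fix any other region $u$, and consider two events:

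- Non-local sub-goals are used at least six times, and the first six of these sub-episodes all end in $E_u$. This has probability at most $2^{-6}$.
- For some $i$ and $j$, the average of $f_{u,j}(x_n)-Q_gf_{u,j}$ over block $i$ exceeds $\zeta$ in absolute value, where $g$ is the sub-goal of each sub-episode. By Azuma–Hoeffding, this has probability at most $2N^2e^{-R\zeta^2/2}\le0.01$.

Suppose that the goal is reached and neither event occurs. Then at most five of the $NR$ sub-episodes used non-local sub-goals. Let $A_{ij}$ be $1/R$ times the sum of $Q_gf_{u,j}$ over the sub-episodes of block $i$ that used a local sub-goal. Every row of $A$ is a combination of the vectors $(Q_gf_{u,j})_j$ with $g$ local, so $\operatorname{rank}A<N$. On the other hand,

$$|A_{ij}-\gamma\mathbb 1\{i=j\}|\le2\zeta+5/R\le3\zeta<\gamma/N .$$

Thus $A$ is strictly diagonally dominant and hence invertible, a contradiction. The success probability in region $u$ is therefore at most $2^{-6}+0.01\le0.03$. $\square$

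*Proof of the lower bound.* Write $k=k(\ln T)$. If $n<16d$, the left-hand side of Eq. (2) is below one for $c<1/17$, and there is nothing to prove. Assume $n\ge16d$. Then $k\ge d$, so it suffices to rule out $m\le(ck/d)^d$.

Suppose first that $\ln T<100d$. Apply Lemma A.1 with $q=1$. Let the task start in a uniformly random high-level state $u$, and succeed exactly when the first sub-episode ends in $E_u$. A redrawn hierarchy has value above $0.99$. A held hierarchy has value at most $U^{-1}\sum_u\sum_gQ_g(E_u)\le m/U$. Since $k\le\sqrt{101nd}$, we have $U/10\ge(ck/d)^d$, as required.

Suppose next that $\ln T\ge100d$. Apply Lemma A.1 with

$$q=\Big\lfloor\frac1d\min\Big\{\frac n{16},\frac{\ln T}{100}\Big\}\Big\rfloor\ge1 .$$

In Lemma A.2, we then have $\zeta^{-2}\le16e^{92\lambda}$ and $\ln(200N^2)\le e^{2\lambda}$. Hence $NR\le e^{100\lambda}\le T$ and $NR\beta\le e^{-11}$. Every held hierarchy with $m\le UN/20$ has value at most $0.08$. Finally,

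$$\frac{UN}{20}\ge\Big(\frac{c\sqrt{n\lambda}}{d}\Big)^d\quad\text{and}\quad\lambda\ge c\min\{n,d+\ln T\},$$

which proves the lower bound in Eq. (2).

For Eq. (3), let $N=\binom{n+d}{d}$ be the number of cells. The functions $\theta\mapsto P_\theta(x)$ are the Bernstein polynomials, which are linearly independent. We can therefore choose $N$ laws $P_\theta$ that form a basis of $\mathbb R^N$. Take as tests the dual basis, multiplied by a sufficiently small $\gamma>0$. Apply Lemma A.2 with $U=1$, $\beta=0$ and $E_1$ the set of all cells. For $T\ge NR$, fewer than $N$ held sub-goals give value at most $0.03$. The matching upper bound was shown in Appendix A.1. $\square$

### A.3 Proof of Theorem 3.2

*Proof of the upper bound.* Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\min\{\chi^2,2\mathrm{TV}\}$. Set

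$$J=\big\lceil2\pi(n\sqrt{dT}/\epsilon)^{1/2}\big\rceil,\qquad\delta=\frac{\pi}{2J},\qquad\alpha=16n\delta^2\le\frac{\epsilon}{\sqrt{dT}}\le1.$$

Given $p\in[0,1]$, round it randomly to an endpoint $\hat p$ of its interval in the grid $\{\sin^2(i\delta):0\le i\le J\}$, so that $\mathbb E\hat p=p$. We claim that

$$\mathsf H^2\big(\mathbb E[\mathrm{Ber}(\hat p)^{\otimes n}],\ \mathrm{Ber}(p)^{\otimes n}\big)\le\alpha^2.\tag{8}$$

The first and last intervals have length at most $\delta^2$. The probability of any event is a function of $p$ with second derivative at most $2n^2$ in absolute value. On these two intervals, linear interpolation therefore gives $\mathrm{TV}\le n^2\delta^4/4$, and Eq. (8) follows.

On any other interval, write $p=\sin^2\varphi$. The derivative $\sin2\varphi=2\sqrt{p(1-p)}$ varies there by a factor of at most two, by concavity. Hence $Z=(\hat p-p)/\sqrt{p(1-p)}$ satisfies $|Z|\le4\delta$ and $\mathbb EZ=0$. With $Z'$ an independent copy of $Z$,

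$$\chi^2=\mathbb E(1+ZZ')^n-1=\sum_{j\ge2}\binom nj(\mathbb EZ^j)^2\le\sum_{j\ge2}\frac{\alpha^j}{j!}\le\alpha^2 .$$

This proves Eq. (8).

Any $\theta$ can be sampled by tossing $d$ independent coins with suitable biases $p_1,\dots,p_d$ and returning the index of the first head, or $0$ if there is none. Call this law $\theta[p]$. The new high level rounds the $d$ biases independently and sends $\hat p$ as a held sub-goal. The new low level plays the stationary policy $\sum_g\theta[\hat p]_g\,\pi_l(\cdot\mid g,x)$. This uses $(J+1)^d$ sub-goals.

Given any common history, the laws of the next sub-episode under the two hierarchies have affinity $\sum\sqrt{PQ}$ at least $(1-\alpha^2/2)^d$, by Eq. (8) and data processing. By induction, the laws of the episodes have affinity at least $(1-\alpha^2/2)^{dT}$. Their total variation distance is thus at most $\alpha\sqrt{dT}\le\epsilon$. $\square$

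The lower bound rests on the next lemma. It is related to the fact that equal holding rates minimise the variability of a passage time [1], but we need a bounded test in place of the variance.

For $u\in[1,2]^\ell$, let $\mathbb E_u$ denote expectation when $\sigma$ is a sum of independent geometric variables on $\{1,2,\dots\}$ with means $u_1,\dots,u_\ell$. Write $\bar u$ for the average of the $u_i$, and $v\mathbf 1=(v,\dots,v)$.

**Lemma A.3.** *For every $n\ge2$ there is $\ell\ge1$ with the following property. For every $v\in[1,2]$, some $f_v:\mathbb Z\to[0,1]$ vanishes above $n$ and satisfies*

$$\mathbb E_uf_v(\sigma)\le\mathbb E_{v\mathbf 1}f_v(\sigma)-c\min\{1,n(\bar u-v)^2\}\qquad\text{for all }u\in[1,2]^\ell .$$

*Proof.* If $n$ is below any fixed absolute constant, take $\ell=1$, $f_v(1)=2/v-1$, $f_v(2)=1$, and $f_v=0$ elsewhere. Then $\mathbb E_uf_v=v^{-2}-(1/u-1/v)^2$, which suffices.

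For large $n$, let $\ell=\lfloor n/4\rfloor$ and $B=K\sqrt\ell$, where $K$ is a large absolute constant. Define

$$\psi(x)=(1-x^2)_+^3,\qquad f(\sigma)=\psi\big((\sigma-\nu)/B\big),\qquad F(u)=\mathbb E_uf(\sigma),$$

with $\nu$ to be chosen. Let $\nabla f(\sigma)=f(\sigma)-f(\sigma-1)$.

On the unit circle, a geometric variable of mean $a$ has generating function $\Phi_a(z)=1/(1-a(1-z^{-1}))$. It satisfies

$$\partial_a\Phi_a=(1-z^{-1})\Phi_a^2,\qquad\Phi_a-\Phi_{a'}=(a-a')(1-z^{-1})\Phi_a\Phi_{a'}.$$

Since $f$ has finite support, Fourier inversion gives

$$\partial_iF=\mathbb E\nabla f(\sigma+\tau_i),\qquad\partial_iF-\partial_jF=(u_i-u_j)D_{ij},\qquad\partial_i\partial_jF=(1+\mathbb 1\{i=j\})D_{ij}.\tag{9}$$

Here $D_{ij}=\mathbb E\nabla^2f(\sigma+\tau_i+\tau_j')$, and $\tau_i,\tau'_j$ are further independent geometric variables with means $u_i,u_j$.

Let $S$ be $\sigma$ plus at most two such variables, and put $y(u)=(\ell\bar u-\nu)/B$. We have $\mathbb E|S-\ell\bar u|\le\sqrt{2\ell}+4$. For $p=0,1,2$, the function $\psi^{(p)}$ is Lipschitz, and $B^p\nabla^pf(S)$ is an average of its values within $2/B$ of $(S-\nu)/B$. Therefore, uniformly in $u$, $\nu$ and $\ell$,

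$$B^p\,\mathbb E\nabla^pf(S)=\psi^{(p)}(y(u))+O(1/K).\tag{10}$$

Let $F_0(a)=F(a\mathbf 1)$. For large $K$, Eqs. (9) and (10) show that $F_0'(v)$ has opposite signs at the two values of $\nu$ with $y(v\mathbf 1)=\pm1/10$. Choose $\nu$ between them so that $F_0'(v)=0$, and set $f_v=f$. For large $n$ we have $\nu+B\le2\ell+1.1B\le n$, so $f_v$ vanishes above $n$.

If $|y(u)|>1/3$, Eq. (10) gives

$$F_0(v)-F(u)\ge\psi(1/10)-\psi(1/3)-O(1/K)\ge1/5 .$$

Otherwise, we use that $\psi''\le-2$ on $[-1/3,1/3]$. By Eq. (10), $D_{ij}\le-B^{-2}$ at every point with $|y|\le1/3$. On the segment $\bar u\mathbf 1+t(u-\bar u\mathbf 1)$, $0\le t\le1$, the quantity $y$ is constant, and Eq. (9) gives

$$\frac{dF}{dt}=\frac1\ell\sum_{i<j}(u_i-u_j)(\partial_iF-\partial_jF)=\frac t\ell\sum_{i<j}(u_i-u_j)^2D_{ij}\le0 .$$

Thus $F(u)\le F_0(\bar u)$. Between $v$ and $\bar u$, we also have $F_0''\le-\ell(\ell+1)/B^2\le-\ell/K^2$. Since $F_0'(v)=0$, it follows that $F_0(\bar u)\le F_0(v)-\ell(\bar u-v)^2/(2K^2)$. $\square$

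*Proof of the lower bound.* Let $m=M_{\rm st}(G,n,T,\epsilon)$, which is finite by the upper bound.

**Part (i): the low-level MDP.** The actions are $0,\dots,d$. Each sub-episode starts at the entrance of a uniformly random corridor $b\in\{1,\dots,d\}$ with $\ell$ cells. In corridor $b$, action $b$ always advances by one cell. Any other action advances with probability $1/2$ and otherwise stays put. Each corridor leads to its own line of $n$ cells, along which the agent advances at every step whatever it does. The final cell therefore determines $b$, and it determines the passage time $\sigma$ whenever $\sigma\le n$.

Under a held sub-goal with a stationary policy, the holding times in corridor $b$ are independent geometric variables with some means $u^b\in[1,2]^\ell$. We call $\mathbf u=(\bar u^1,\dots,\bar u^d)$ the *profile* of the sub-goal.

Under the obedient redrawn hierarchy, all means in corridor $b$ equal $2/(1+\theta_b)$. By taking each $\theta_b\in[0,1/d]$, this hierarchy realises constant means $v_b$ for any $v\in I^d$, where $I=[2d/(d+1),2]$.

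**Part (ii): the task.** Let $J=\lceil(2m)^{1/d}\rceil$. The initial high-level state is a uniformly random target $v$ from a grid of $J^d$ points in $I^d$ with spacing $|I|/J$. After each sub-episode, the task tosses a coin whose probability of heads is

$$\tfrac12+\tfrac12\big(f_{v_b}(\sigma)-\mathbb E_{v_b\mathbf 1}f_{v_b}\big).$$

The high-level state records $v$ and the numbers of heads and tails. Let $T'=2j+1$ be the largest odd integer not exceeding $T$. The goal is reached if most of the first $T'$ coins are heads. The redrawn hierarchy that realises $v$ makes the coins fair and independent, so it has value $1/2$.

**Part (iii): the loss.** By Lemma A.3, a held sub-goal with profile $\mathbf u$ gives heads with probability at most

$$\tfrac12-\tfrac c{d}\min\{1,n\|\mathbf u-v\|_\infty^2\}.$$

Each profile is at distance less than $|I|/(2J)$ from at most one target, and there are at least $2m$ targets. For at least half of the targets, every sub-goal therefore gives heads with probability at most $1/2-\Delta$, where $\Delta=c'_d\min\{1,nm^{-2/d}\}$ for some $c'_d>0$. For the other targets, this probability is at most $1/2$. Whatever the high-level policy, the number of heads is stochastically dominated by the corresponding binomial variable.

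The probability that most of $T'$ independent coins of bias $p$ are heads has derivative $T'\binom{2j}{j}(p(1-p))^j$. This is at least $c\sqrt T$ when $|p-1/2|\le1/(4\sqrt T)$. Every held stationary hierarchy with at most $m$ sub-goals thus has value at most $1/2-c\min\{1,\Delta\sqrt T\}$. By the definition of $m$,

$$\epsilon\ge c''_d\min\{1,\ n\sqrt T\,m^{-2/d}\}$$

for some $c''_d>0$. When $\epsilon<c''_d$, this gives $m\ge(c''_d\,n\sqrt T/\epsilon)^{d/2}$. $\square$

## B Approximate Sufficient Statistics and Goal-Conditioned HRL

Let $K(n,d,\eta)$ be the least number of distributions on $\{0,\dots,d\}^n$ whose mixtures come within total variation $\eta$ of every $\theta^{\otimes n}$. In the terminology of Hayashi and Tan [6], this is the size of a smallest *visible code* for the multinomial family, except that we take the worst case over $\theta$ and they average over a prior. Their theorem identifies the leading term $\frac d2\ln n$ of the code length for fixed $d$ and fixed error. Our bounds determine the worst-case code length up to an additive $O(d)$ for all $n$, $d$ and $\eta\le1/2$.

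**Corollary B.1.** *For all $n,d\ge1$ and $0<\eta\le1/2$,*

$$c\Big(1+\frac{k(\ln(1/\eta))}d\Big)\le K(n,d,\eta)^{1/d}\le C\Big(1+\frac{k(\ln(1/\eta))}d\Big).$$

*Proof.* The upper bound follows from Proposition 4.1 when $\Lambda\le n$, and from the urns of $n$ balls otherwise.

For the lower bound, the conversion into held sub-goals in Appendix A.1 applies to any family of laws on sub-goal sequences. Hence $K(n,d,\eta)\ge M(G,n,T,1/2)$ for $T=\lfloor1/(2\eta)\rfloor$. Since $T\ge\max\{1,1/(4\eta)\}$, we have $d+\ln T\ge c\,(d+\ln(1/\eta))$, and Theorem 3.1 applies. $\square$

A factor $\sqrt{\ln(1/\eta)}$ also appears in the work of Ma, Wu and Yang [8] on approximating one-dimensional Gaussian mixtures by finite mixtures. Their lower bound, like ours, rests on a rank obstruction, and Favano et al. [4] adapt it to binomial mixtures. In those problems, the components belong to the parametric family and may depend on the target. In Corollary B.1, the components are arbitrary, but one set of them must serve every target.
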